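\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Metric Entropy Sets the Cost of Central Privacy on Convex\\ Classes of Densities with Entropy Exponent Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider density estimation in total variation, under central privacy, when the density is only known to belong to a \emph{convex} class. Let $h$ be the local $L^1$ entropy of the class, and suppose that between any two small scales $h(r)$ grows at most like $r^{-p}$, with $p<2$. We prove that, in the high privacy regime, the minimax risk from $n$ samples is of the order of the solution of $h(r)=n\alpha r$. This holds, without logarithmic loss, for $\alpha$-differential privacy, for $\alpha^2$-zero concentrated differential privacy, and for $(\alpha,\delta)$-differential privacy with $\delta\le 1/n$. With no assumption other than convexity, we deduce that a privacy term $(n\alpha)^{-a}$ with $1/3<a\le1$ is attainable under one of these definitions if and only if it is attainable under all three, if and only if $h(r)=O(r^{-(1-a)/a})$. The thresholds $2$ and $1/3$ cannot be improved, and beyond them we give convex classes on which the three definitions have three different polynomial rates. The lower-bound uses the projection of Gaussian noise on the class as a prior, after a change of density obtained by hypercontractivity.
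\end{abstract}

\section{Introduction}

A statistic computed from individual records can reveal those records. Differential privacy (DP) \citep{dwork2006} prevents this by randomizing the output, and one would like to know how much accuracy is lost in exchange.

For density estimation, \citet{lalanne2023cost} studied this loss when the privacy budget may shrink with the sample size. On Sobolev densities, they obtained the same lower-bound for pure DP and for zero concentrated DP (zCDP), and they matched it after relaxing pure DP. They also observed that Fano's method, which only counts well-separated densities, gave them the wrong exponent under zCDP. They used instead an explicit hypercube of perturbations with disjoint supports.

Without privacy, one does not have to proceed class by class. The theory of \citet{lecam1973}, \citet{birge1983} and \citet{yang1999} reads the minimax rate off the metric entropy. Is there such a theory for the cost of privacy? Does it depend on the definition of privacy? When can a relaxation improve a rate of convergence? This article addresses these questions for convex classes of densities and for the total variation loss.

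\subsection{Related work}

Private histogram and projection estimators go back to \citet{wasserman2010}. With a variable budget, minimax rates are known for Lipschitz densities \citep{barber2014}, for Sobolev densities \citep{lalanne2023cost,lalanne2024}, and for Besov densities (see \citealp{cai2025}, and the references therein). In the last case, Laplace noise on wavelet coefficients is optimal when the smoothness is known, so no relaxation is needed. All these results rely on an explicit description of the class.

For general classes, entropy is well understood under \emph{pure} DP. A cover gives an estimator through private hypothesis selection \citep{bun2019,adenali2021}, and a packing gives a lower-bound \citep{hardt2010,acharya2021,lalanne2023stat}. Under zCDP, packing arguments only involve the square root of the entropy \citep{bun2016,lalanne2023stat}. Under approximate DP, a large packing is no obstruction at all: some classes with infinite entropy can be learned \citep{bun2019}, and in fact every learnable class can \citep{afzali2026}. To our knowledge, no general condition was known under which entropy gives the right lower-bound for the relaxed definitions.

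Lower-bounds for approximate DP often come from fingerprinting \citep{bun2014} or from its statistical form, the score attack \citep{cai2023}. \citet{lyu2024} write this method as the computation of a divergence, and we follow that template. It requires a smooth prior, which is designed anew for each problem. Geometric lower-bounds are also known for query release, through Gaussian width \citep{kattis2017} or entropy \citep{blasiok2019}. There the geometry describes the range of one record, while here it describes the statistical model.

\subsection{Contributions}

Our main result is Theorem~\ref{th:lower}. On a convex class whose local entropy grows with an exponent $p<2$, the packing lower-bound of pure DP remains valid, up to a constant, under zCDP and under approximate DP. The class need not be symmetric, bounded, smooth or square integrable, and the sample space is arbitrary.

This bound determines the minimax risk in the high privacy regime (Theorem~\ref{th:minimax}), and in all regimes under a classical additional condition on the $L^2$ entropy (Corollary~\ref{cor:poly}). It also shows that, on \emph{every} convex class, a privacy term $(n\alpha)^{-a}$ with $1/3<a\le 1$ that is attained with a relaxation is attained without it (Theorem~\ref{th:equiv}). Theorem~\ref{th:sharp} shows that neither threshold can be improved. Table~\ref{tab} gathers the rates.

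\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|c|}
\hline
 & $\alpha$-DP & $\alpha^2$-zCDP & $(\alpha,\delta)$-DP \\
\hline\hline
Convex, growth exponent $p<2$ (Theorem~\ref{th:minimax}) & \multicolumn{3}{c|}{the solution $r$ of $h(r)=mr$}\\
\hline
Convex, $h(r)\asymp r^{-p}$, $0<p<2$ (Theorem~\ref{th:minimax}) & \multicolumn{3}{c|}{$m^{-1/(p+1)}$}\\
\hline
The convex class $\Theta_p$, $2<p<4$ (Theorem~\ref{th:sharp}) & $m^{-1/(p+1)}$ & $m^{-1/3}\ (*)$ & $m^{-1/3}\ (*)$\\
\hline
The convex class $\Theta_p$, $p>4$ (Theorem~\ref{th:sharp}) & $m^{-1/(p+1)}$ & $m^{-2/(p+2)}$ & $m^{-1/3}\ (*)$\\
\hline
\end{tabular}
\caption{Order of the minimax $L^1$ risk when the privacy term dominates, for large $m=n\alpha$ and $0<\delta\le1/n$. Entries marked $(*)$ hold up to powers of $\ln m$ and $\ln(1/\delta)$.}
\label{tab}
\end{table}

Section~\ref{sec:dp} fixes the definitions of privacy. Section~\ref{sec:convex} contains the general theory, and Section~\ref{sec:large} the classes on which relaxation helps. The longer proofs are in the appendices.

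\section{Central Differential Privacy}\label{sec:dp}

Two datasets $\X,\Y\in\mathcal X^n$ are \emph{neighbors} if they differ in at most one entry. A randomized mechanism $\M$ is $(\epsilon,\delta)$-DP if
\[
\mathbb P(\M(\X)\in S)\le e^\epsilon\,\mathbb P(\M(\Y)\in S)+\delta
\]
for all neighbors and all measurable $S$. It is $\epsilon$-DP, or \emph{pure}, if $\delta=0$. It is $\rho$-zCDP \citep{bun2016} if $D_\gamma(\M(\X)\|\M(\Y))\le\rho\gamma$ for all neighbors and all $\gamma>1$, where $D_\gamma(P\|Q)=\frac1{\gamma-1}\ln\int(dP/dQ)^\gamma dQ$.

Throughout, $\alpha\in(0,1]$, and $\mathcal C$ is one of the three conditions
\begin{equation}\label{eq:notions}
\alpha\text{-DP},\qquad \alpha^2\text{-zCDP},\qquad (\alpha,\delta)\text{-DP with }\delta\le1/n .
\end{equation}
The first one implies the other two \citep{bun2016}. Our main lower-bound uses privacy only through the following standard consequence.

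\begin{lemma}[Stability]\label{lem:stab}
Under any of the conditions \eqref{eq:notions}, for all neighbors $\X,\Y$ and all bounded measurable $\varphi$,
\begin{equation}\label{eq:stab}
\big|\E\varphi(\M(\Y))-\E\varphi(\M(\X))\big|\le 3\alpha\big(\E\varphi(\M(\X))^2\big)^{1/2}+\tfrac2n\|\varphi\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ and $f'$ be densities of $\M(\X)$ and $\M(\Y)$ for a common dominating measure. Under zCDP, $\int(f'-f)^2/f\le e^{2\alpha^2}-1\le9\alpha^2$, and the Cauchy--Schwarz inequality concludes. Under $(\alpha,\delta)$-DP, write
\[
|f'-f|\le(e^\alpha-1)f+(f'-e^\alpha f)_++(e^{-\alpha}f-f')_+ .
\]
Each of the last two terms has integral at most $\delta$, and $e^\alpha-1\le2\alpha$.
\end{proof}

\section{Selection Estimators and Convex Classes}\label{sec:convex}

Let $\Pi$ be a class of at least two probability densities on a $\sigma$-finite measure space $(\mathcal X,\lambda)$. The data $\X=(X_1,\dots,X_n)$ are i.i.d.\ with density $\pi\in\Pi$, and the minimax risk is
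\[
\Risk_{\mathcal C}(\Pi,n,\alpha):=\inf_{\hat\pi\text{ s.t. }\mathcal C}\ \sup_{\pi\in\Pi}\ \E\|\hat\pi(\X)-\pi\|_1 .
\]
We write $B(\pi,r)$ for the closed $L^1$ ball, and $\mathcal M(S,u)$ for the largest number of points of $S$ at mutual $L^1$ distances greater than $u$. The \emph{entropy} of $\Pi$ is $\ln\mathcal M(\Pi,r)$, and its \emph{local entropy} is
\[
h(r):=\sup_{\pi\in\Pi}\ \ln\mathcal M\big(\Pi\cap B(\pi,r),\,r/2\big).
\]
When $\Pi$ is convex, $h$ is non-increasing (Lemma~\ref{lem:h}). The notation $\asymp$ means equality up to positive constant factors.

\subsection{General utility of selection estimators}

For two densities $f,f'$, let $\psi=\operatorname{sign}(f'-f)$ and
\[
T(f,f'):=\frac1n\sum_{l=1}^n\psi(X_l)-\int\psi\,\frac{f+f'}2\,d\lambda .
\]
Given a finite $\mathcal F\subset\Pi$, the selection estimator returns $f\in\mathcal F$ with probability proportional to
\begin{equation}\label{eq:select}
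\exp\Big(-\frac{n\alpha}4\max_{f'\in\mathcal F}T(f,f')\Big).
\end{equation}
One record changes the maximum by at most $2/n$. This is therefore an exponential mechanism \citep{mcsherry2007}, and it is $\alpha$-DP.

\begin{theorem}[Utility of \eqref{eq:select}]\label{th:upper}
There is a universal constant $C$ such that, for every convex $\Pi$, every $r>0$ and each condition $\mathcal C$ in \eqref{eq:notions},
\[
\Risk_{\mathcal C}(\Pi,n,\alpha)\le C\Big(r+\sqrt{\frac{h(r)}n}+\frac{h(r)}{n\alpha}\Big).
\]
\end{theorem}

This is a localized form of private hypothesis selection \citep{bun2019,adenali2021}, with tests as in \citet{yatracos1985} and \citet{baraud2021}. The proof uses no new idea, and is given in Appendix~\ref{app:upper}.

\subsection{Lower-bounds}

The last term of Theorem~\ref{th:upper} cannot be reduced by a relaxation.

\begin{theorem}[Entropy lower-bound]\label{th:lower}
For $0<p<2$ and $A\ge1$, there is $c_{p,A}>0$ with the following property. Let $\Pi$ be convex, and let $r>0$ be such that $0<h(r)<\infty$ and
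\begin{equation}\label{eq:growth}
h(u)\le A\,(r/u)^p\,h(r)\qquad\text{for all }0<u\le r .
\end{equation}
Then, for all $n\ge1$, all $\alpha\in(0,1]$ and each condition $\mathcal C$ in \eqref{eq:notions},
\[
\Risk_{\mathcal C}(\Pi,n,\alpha)\ge c_{p,A}\min\Big\{r,\frac{h(r)}{n\alpha}\Big\}.
\]
\end{theorem}

\paragraph{General framework.}
The proof takes place on a finite sample space $\{1,\dots,N\}$, and no constant depends on $N$. Let $\Delta_N$ be the simplex of probability vectors, $B_1$ the unit ball of $\ell_1^N$, and $g$ a standard Gaussian vector of $\R^N$. A \emph{weight} is a vector $\mu\in\Delta_N$ with positive entries. It defines a Euclidean norm, with unit ball $B_\mu$, and a Gaussian width:
\[
|z|_\mu^2:=\sum_i\frac{z_i^2}{\mu_i},\qquad w_\mu(S):=\E\sup_{z\in S}\sum_i\frac{g_iz_i}{\sqrt{\mu_i}} .
\]
Note that $\|z\|_1\le|z|_\mu$. We write $\mathcal N(S,u)$ for the least number of $\ell_1$ balls (or $L^1$ balls) of radius $u$ that cover $S$.

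The first lemma applies to any convex set whose width is not carried by short vectors.

\begin{lemma}[Fingerprinting on a convex set]\label{lem:trace}
Let $\mu$ be a weight, and let $K\subset\Delta_N$ be compact and convex, with $|\cdot|_\mu$-diameter at most $t$ and width $w:=w_\mu(K)>0$. Let $s>0$ satisfy $w_\mu((K-K)\cap sB_1)\le w/4$. Suppose that an estimator with values in $K$ satisfies \eqref{eq:stab} and has $\ell_1$ risk at most $s$ at every point of $K$. Then $d:=w^2/t^2$ satisfies
\[
d\le12\,n\alpha t+8\,t\sqrt d .
\]
\end{lemma}

The second lemma finds such a set, and a suitable weight, from $\ell_1$ entropy alone.

\begin{lemma}[Euclidean structure from $\ell_1$ entropy]\label{lem:geom}
For $0<p<2$ and $A'\ge1$, there are $C_0,c_0,\eta>0$ with the following property. Let $r,k>0$, and let $K\subset\R^N$ be compact and convex, with $\ell_1$ diameter at most $2r$. Suppose that $K$ contains at least $e^k$ points at mutual $\ell_1$ distances at least $r/4$, and that $\ln\mathcal N(K,u)\le A'k(r/u)^p$ for all $u>0$. Then there are a weight $\mu$ and a polytope $K'\subset K$, of $|\cdot|_\mu$-diameter at most $C_0r$, such that
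\[
w_\mu(K')\ge c_0r\sqrt k\qquad\text{and}\qquad w_\mu\big((K'-K')\cap\eta rB_1\big)\le w_\mu(K')/4 .
\]
\end{lemma}

\begin{proof}[Proof idea for Theorem~\ref{th:lower}]
The prior in Lemma~\ref{lem:trace} is the law of the projection of Gaussian noise on $K$. The link between this projection and the width is familiar from least squares \citep{chatterjee2014,pathak2026}. The mean of an accurate estimator must correlate with the noise. By Gaussian integration by parts, this correlation is an expected divergence, and privacy bounds the divergence because a projection is $1$-Lipschitz.

The difficulty in Lemma~\ref{lem:geom} is that the class comes with no Euclidean norm. Its $\ell_1$ entropy may also be much smaller than its entropy for a given $|\cdot|_\mu$, so Dudley's bound does not apply. We alternate between rounding to an $\ell_1$ net and smoothing by the Ornstein--Uhlenbeck semigroup. Convexity keeps the smoothed vector in the set, and hypercontractivity turns first moments into second moments. The weight is then obtained as a fixed point. It plays for convex sets the role that the density of \citet{lewis1978} plays for subspaces of $L^1$ in \citet{bourgain1989} and \citet{talagrand1990}.

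Together, the two lemmas give $d\gtrsim h(r)$ with $t\asymp r$. For small $r$, an estimator with risk much smaller than $r$ thus requires $h(r)\lesssim n\alpha r$.
\end{proof}

The full proofs are in Appendices~\ref{app:trace}, \ref{app:geom} and \ref{app:lower}.

\subsection{Minimax optimality}

Define the statistical radius and the privacy radius by
\[
s_n:=\sup\{r>0:h(r)\ge nr^2\},\qquad r_m:=\sup\{r>0:h(r)\ge mr\}.
\]

\begin{theorem}[The cost of central privacy]\label{th:minimax}
Let $\Pi$ be convex, with $h$ finite. Suppose that for some $p\in(0,2)$, $A\ge1$ and $\bar r>0$, condition \eqref{eq:growth} holds at every $r\le\bar r$. Whenever $r_{n\alpha}\le\bar r$, and for each condition $\mathcal C$ in \eqref{eq:notions},
\[
\tfrac12c_{p,A}\,r_{n\alpha}\le\Risk_{\mathcal C}(\Pi,n,\alpha)\le C\max\{s_n,r_{n\alpha}\},
\]
where $C$ is universal. If moreover $\alpha\le s_n$ (the high privacy regime), then $\Risk_{\mathcal C}(\Pi,n,\alpha)\asymp r_{n\alpha}$.
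\end{theorem}

\begin{proof}
Since $h$ is non-increasing, $r=r_{n\alpha}/2$ satisfies $h(r)\ge n\alpha r$, and Theorem~\ref{th:lower} gives the lower-bound. The upper-bound is Theorem~\ref{th:upper} with $r=2\max\{s_n,r_{n\alpha}\}$. If $\alpha\le s_n$, every $r<s_n$ satisfies $h(r)\ge ns_n^2\ge n\alpha r$, so that $r_{n\alpha}\ge s_n$.
\end{proof}

Whether $s_n$ is also a lower-bound is a question about non-private estimation. As in \citet{yang1999}, the answer is positive when the $L^1$ and $L^2$ entropies have the same polynomial order.

\begin{corollary}[All privacy regimes]\label{cor:poly}
Let $\lambda$ be a probability measure, and let $\Pi$ be convex and contain the density $1$. Suppose that the entropies of $\Pi$ in $L^1$ and in $L^2$ are both of order $r^{-p}\ln^b(1/r)$ as $r\to0$, with $0<p<2$ and $b\in\R$. Then, for $n\alpha$ large enough and each condition $\mathcal C$ in \eqref{eq:notions},
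\[
\Risk_{\mathcal C}(\Pi,n,\alpha)\asymp\max\bigg\{\Big(\frac{\ln^bn}n\Big)^{\frac1{p+2}},\ \Big(\frac{\ln^b(n\alpha)}{n\alpha}\Big)^{\frac1{p+1}}\bigg\},
\]
with constants that depend only on $\Pi$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\paragraph{Examples.}
Sobolev densities of smoothness $\beta>d/2$ on $[0,1]^d$ have $p=d/\beta$ and $b=0$. The privacy term is $(n\alpha)^{-\beta/(\beta+d)}$. As $\|\cdot\|_1\le\|\cdot\|_2$, this recovers the integrated lower-bounds of \citet{lalanne2023cost} for Sobolev densities.

Consider next the periodic densities on $[0,1]^d$ such that $\pi-1$ lies in a ball of the $L^2$ Sobolev space of dominating mixed smoothness $\beta>1/2$. This ball is bounded in $L^\infty$, and its $k$-th entropy number is of order $k^{-\beta}(\ln k)^{(d-1)\beta}$ in $L^1$ and in $L^2$ \citep[Chapter 6]{dung2018}. Hence $p=1/\beta$ and $b=d-1$, and the privacy term is $(\ln^{d-1}(n\alpha)/(n\alpha))^{\beta/(\beta+1)}$ for all three definitions.

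\subsection{Convex classes without a growth condition}

Say that $\mathcal C$ \emph{attains the exponent} $a$ on $\Pi$ if there are a constant $C$ and a sequence $\omega_n\to0$ such that
\[
\Risk_{\mathcal C}(\Pi,n,\alpha)\le\omega_n+C(n\alpha)^{-a}\qquad\text{for all }n\ge1\text{ and }\alpha\in(0,1].
\]
For approximate DP, we take $\delta=1/n$ in this definition.

\begin{theorem}[Relaxation does not give fast rates]\label{th:equiv}
Let $\Pi$ be any convex class, let $1/3<a\le1$, and let $p=(1-a)/a$. The following are equivalent:
\begin{enumerate}
\item[(i)] one of the conditions \eqref{eq:notions} attains the exponent $a$ on $\Pi$;
\item[(ii)] all three conditions attain it;
\item[(iii)] $\sup_{r>0}r^ph(r)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:upper} with $r=n^{-1/(p+2)}+(n\alpha)^{-1/(p+1)}$ shows that (iii) implies (ii), which implies (i).

Assume (i). Let $\Pi'$ be the convex hull of finitely many elements of $\Pi$, at least two, and let $h'$ be its local entropy. The function $h'$ is bounded (Lemma~\ref{lem:h}) and vanishes on $[4,\infty)$, so $\Lambda:=\sup_ur\mapsto u^ph'(u)$, understood as $\Lambda=\sup_{u>0}u^ph'(u)$, is positive and finite. Choose $r$ with $r^ph'(r)\ge\Lambda/2$. Then $h'$ satisfies \eqref{eq:growth} at $r$, with $A=2$ and exponent $\max\{p,1\}<2$.

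Put $m=h'(r)/r$ and $\alpha=m/n$, and let $n\to\infty$. Theorem~\ref{th:lower} applied to $\Pi'$, together with (i), gives $cr\le Cm^{-a}$, where $c$ depends only on $p$. Since $1/a=p+1$, this reads $r^ph'(r)\le(C/c)^{p+1}$. So $\Lambda\le2(C/c)^{p+1}$, whatever $\Pi'$ is. As $h$ is the pointwise supremum of the functions $h'$, (iii) follows.
\end{proof}

\section{Thresholding Estimators and Classes of Large Entropy}\label{sec:large}

Let $(\phi_j)_{j\ge1}$ be the Rademacher functions on $[0,1]$, which are independent uniform signs under the Lebesgue measure. For $p>2$, define
\[
\Theta_p:=\Big\{1+\sum_{j\ge1}\theta_j\phi_j\ \Big|\ \sum_{j\ge1}(\ln (ej))^{1/p}|\theta_j|\le\frac12\Big\}.
\]
This class is convex, and its densities take values in $[1/2,3/2]$.

\begin{theorem}[Three definitions, three rates]\label{th:sharp}
Let $p>2$ with $p\ne4$, let $m=n\alpha$, and let $0<\delta\le1/n$. The local entropy of $\Theta_p$ is of order $r^{-p}$ as $r\to0$. There are $c,C,m_0>0$, depending only on $p$, such that the minimax risks on $\Theta_p$ satisfy
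\begin{alignat*}{2}
c\,m^{-\frac1{p+1}}&\le\Risk_{\alpha\text{-DP}}&&\le C\big(n^{-\frac1{p+2}}+m^{-\frac1{p+1}}\big),\\
c\max\big\{m^{-\frac2{p+2}},\,m^{-\frac13}(\ln m)^{-\frac1p}\big\}&\le\Risk_{\alpha^2\text{-zCDP}}&&\le C\big(n^{-\frac1{p+2}}+m^{-\frac2{p+2}}+m^{-\frac13}\big),\\
c\,m^{-\frac13}(\ln m)^{-\frac1p}&\le\Risk_{(\alpha,\delta)\text{-DP}}&&\le C\big(n^{-\frac1{p+2}}+m^{-\frac13}\ln^{\frac13}(1/\delta)\big).
\end{alignat*}
The upper-bounds hold for all $n$ and $\alpha$, and the lower-bounds for $m\ge m_0$.
\end{theorem}

\begin{proof}[Proof idea]
Most of the entropy of $\Theta_p$ lies in the positions of a few large coefficients. In each block of indices, we shrink the empirical coefficients until only a prescribed number remain. The result has a small $\ell_2$ sensitivity, however long the block is. Under zCDP, Gaussian noise then costs the square root of the log-length of the block. Under approximate DP the noise can be clipped, and this cost disappears.

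These devices come from stability-based histograms and top-$k$ selection \citep{korolova2009,durfee2019}. \citet{lyu2024} use sparsity in a similar way for random queries, and entropies of such convex hulls are studied in \citet{carl1999}.
\end{proof}

The full proof is in Appendix~\ref{app:sharp}.

\paragraph{On the sharpness of the assumptions.}
Take $\delta=1/n$ and $\alpha=n^{-\kappa}$, with $\kappa<1$ close enough to $1$ for the term $n^{-1/(p+2)}$ to be negligible. Both relaxations then beat pure DP by a power of $n$, for $p$ arbitrarily close to $2$. For $p=6$, the three exponents of $m$ are $1/7$, $1/4$ and $1/3$. For $p=3$, zCDP attains the exponent $1/3$ and pure DP does not, so Theorem~\ref{th:equiv} fails at $a=1/3$ itself. Convexity is needed too: Appendix~\ref{app:sharp} ends with a non-convex class on which Theorem~\ref{th:equiv} fails at $a=2/3$.

\section{Conclusion}

On convex classes with entropy growth exponent below two, the equation $h(r)=n\alpha r$ plays for central privacy the role that $h(r)=nr^2$ plays for sampling. It is the same for pure, concentrated and approximate privacy. For larger exponents, entropy no longer determines the cost of the relaxed definitions, and the choice of a definition can change the rate.

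The matching bounds are for the total variation loss. Outside the high privacy regime, we prove that they match only under the assumptions of Corollary~\ref{cor:poly}. The selection estimator is not computationally efficient in general. We leave open the question of which geometric quantity governs the relaxed definitions above the threshold.

\appendix

\section{Useful results from the literature}\label{app:facts}

Below, $|\cdot|$ is the Euclidean norm, and $g,g'$ are independent standard Gaussian vectors of $\R^N$.

\begin{fact}[Sudakov's minoration; \citealp{ledoux1991}]\label{f:sud}
There is a universal $c_S>0$ such that, if $S$ contains $M$ points at mutual $|\cdot|_\mu$-distances at least $u$, then $w_\mu(S)\ge c_Su\sqrt{\ln M}$.
\end{fact}

\begin{fact}[Hypercontractivity; \citealp{nelson1973}]\label{f:nelson}
For $\gamma\in[0,1]$, let $U_\gamma f(x)=\E f(\gamma x+\sqrt{1-\gamma^2}\,g')$. Then $(\E |U_\gamma f(g)|^2)^{1/2}\le(\E|f(g)|^q)^{1/q}$ with $q=1+\gamma^2$.
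\end{fact}

\begin{fact}[Integration by parts and projections]\label{f:stein}
If $G:\R^N\to\R^N$ is Lipschitz, then $\E\langle g,G(g)\rangle=\E\operatorname{div}G(g)$. The Euclidean projection on a closed convex set is $1$-Lipschitz and is the gradient of a convex function. Its Jacobian is thus, almost everywhere, symmetric with eigenvalues in $[0,1]$.
\end{fact}

\begin{fact}[Fano's lemma; \citealp{tsybakov2009}]\label{f:fano}
Consider $M\ge2$ densities at mutual $L^1$ distances at least $u$. If the corresponding laws of an estimator have pairwise Kullback--Leibler (KL) divergences at most $\kappa$, then its maximal risk is at least $\frac u2(1-\frac{1+\kappa}{\ln M})$.
\end{fact}

\begin{fact}[\citealp{bun2016}]\label{f:cdp}
Adding $N(0,\sigma^2I)$ noise to a statistic of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP, and zCDP parameters add under composition. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for all $\delta\in(0,1)$. On two datasets that differ in $k$ entries, the KL divergence between the outputs is at most $k^2\rho$ under $\rho$-zCDP, and at most $k\epsilon$ under $\epsilon$-DP.
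\end{fact}

\begin{fact}[Khintchine and Maurey; \citealp{ledoux1991,pisier1981}]\label{f:km}
The Rademacher functions satisfy $|\theta|/\sqrt2\le\|\sum_j\theta_j\phi_j\|_1\le|\theta|$. For each integer $q\ge1$, the $\ell_1$ ball of radius $b$ in $\R^J$ is covered by $(2J+1)^q$ Euclidean balls of radius $b/\sqrt q$.
\end{fact}

We also need some classical properties of the local entropy.

\begin{lemma}\label{lem:h}
Let $\Pi$ be convex.
\begin{enumerate}
\item[(a)] The function $h$ is non-increasing. If $h(r)=0$, then $\Pi$ has diameter at most $r/2$.
\item[(b)] For $\pi\in\Pi$ and $j\ge1$, $\ln\mathcal N(\Pi\cap B(\pi,r),2^{-j}r)\le\sum_{i=0}^{j-1}h(2^{-i}r)$.
\item[(c)] If $\Pi$ lies in an affine space of dimension $k$, then $h\le k\ln5$. If it also contains a ball of radius $r$ of this space, then $h(r)\ge k\ln2$.
\item[(d)] If the entropy of $\Pi$ is of order $r^{-p}\ln^b(1/r)$ as $r\to0$, with $p>0$, then so is $h$.
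\end{enumerate}
\end{lemma}

\begin{proof}
For (a), contract a packing of $\Pi\cap B(\pi,r)$ towards $\pi$. If two elements are more than $r/2$ apart, the segment between them contains two points whose distance is in $(r/2,r]$.

For (b), a maximal packing is a cover with centers in $\Pi$, and this can be iterated. Statement (c) is the usual comparison of volumes.

For (d), let $H(r)=\ln\mathcal M(\Pi,r)$. Clearly $h(r)\le H(r/2)$. By (a) and (b), $H(r)\le H(2^Jr)+(J+1)h(r)$. For a large fixed $J$, we have $H(2^Jr)\le H(r)/2$ at all small $r$.
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Let $k=h(r)$, which we may assume finite. If $k=0$, a constant estimator suffices by Lemma~\ref{lem:h}(a). Otherwise $k\ge\ln2$. Put
\[
u=\max\big\{r,\ \sqrt{12k/n},\ 96k/(n\alpha)\big\},
\]
and let $\mathcal F$ be a maximal subset of $\Pi$ with mutual distances greater than $u$. Fix $\pi\in\Pi$ and $f_0\in\mathcal F$ with $\|\pi-f_0\|_1\le u$, and write $d_f=\|f-f_0\|_1$.

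A ball of radius $u/2$ contains at most one element of $\mathcal F$. By Lemma~\ref{lem:h}(a,b), at most $e^{(j+1)k}$ elements therefore satisfy $d_f\le2^ju$. In particular $\mathcal F$ is finite. Since $j+1\le2^j$, whenever $vu\ge3k$ we have
\begin{equation}\label{eq:sum}
\sum_{f\in\mathcal F}e^{-vd_f}\le1+\sum_{j\ge1}e^{(j+1)k-3k2^{j-1}}\le1+\sum_{j\ge1}2^{-2^{j-1}}\le2 .
\end{equation}

\paragraph{Sampling noise.}
Let $\Xi=\max_f\{T(f_0,f)+d_f/4\}$. We have $\E T(f_0,f)\le u-d_f/2$. By Hoeffding's lemma, and by \eqref{eq:sum} with $v=nu/4$,
\[
\E e^{nu\Xi}\le e^{3nu^2/2}\sum_fe^{-nud_f/4}\le2e^{3nu^2/2}.
\]
Jensen's inequality gives $\E\Xi\le2u$.

\paragraph{Privacy noise.}
Let $S(f)=\max_{f'}T(f,f')$ and $b=n\alpha/4$. Then $S(f_0)\le\Xi$, and $S(f)\ge T(f,f_0)=-T(f_0,f)\ge d_f/4-\Xi$. Given the data, $f$ is thus selected with probability at most $e^{2b\Xi-bd_f/4}$. By \eqref{eq:sum} with $v=b/8$,
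\[
\E\big[e^{bd_{\hat\pi}/8}\mid\X\big]\le2e^{2b\Xi}.
\]
Hence $\E d_{\hat\pi}\le16\,\E\Xi+8\ln2/b\le33u$, and the risk is at most $34u$. \qed

\section{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

\paragraph{Prior construction.}
Let $D=\operatorname{diag}(\sqrt{\mu_i})$, fix $x_0\in K$, and put $\widetilde K=D^{-1}(K-x_0)$. Every $y\in\widetilde K$ has $|y|\le t$. Let $\sigma=t^2/w$, let $y(g)$ be the Euclidean projection of $\sigma g$ on $\widetilde K$, and let $x(g)=x_0+Dy(g)\in K$.

The point $y(g)$ maximizes $\langle g,y\rangle-|y|^2/(2\sigma)$ on $\widetilde K$. Therefore
\begin{equation}\label{eq:corr}
\frac w2=w-\frac{t^2}{2\sigma}\le\E\langle g,y(g)\rangle\le w .
\end{equation}
By Fact~\ref{f:stein}, the Jacobian of $y$ is almost everywhere $\sigma P$, where $P=P(g)$ is symmetric with eigenvalues in $[0,1]$. The same fact and \eqref{eq:corr} give $\E\tr P\le w/\sigma=d$.

\paragraph{Accuracy forces a large divergence.}
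Let $\hat x$ be the estimator. Its mean under $x\in\Delta_N$ is the polynomial
\[
F(x)=\sum_{i_1,\dots,i_n}x_{i_1}\cdots x_{i_n}\,\E\hat x(i_1,\dots,i_n).
\]
For $x\in K$, convexity gives $F(x)\in K$ and $\|F(x)-x\|_1\le s$. So $F(x)-x\in(K-K)\cap sB_1$, and this set is symmetric.

The map $G(g)=D^{-1}(F(x(g))-x_0)$ is Lipschitz, and $G(g)-y(g)=D^{-1}(F(x(g))-x(g))$. By Fact~\ref{f:stein} and \eqref{eq:corr},
\begin{equation}\label{eq:divlow}
\E\operatorname{div}G(g)=\E\langle g,G(g)\rangle\ge\frac w2-w_\mu\big((K-K)\cap sB_1\big)\ge\frac w4 .
\end{equation}

\paragraph{Privacy forces a small divergence.}
Fix $g$ at which $P$ is as above, and write $x=x(g)$. Let $\X\sim x^{\otimes n}$, and let $\X^{l\to i}$ be $\X$ with its $l$-th entry set to $i$. Let $V$ be the matrix with columns
\[
V_i=\sum_{l=1}^n\big(\E\hat x(\X^{l\to i})-\E\hat x(\X)\big).
\]
If the entries of $v$ sum to zero, then $F'(x)v=Vv$. This applies to the columns of $DP$, because $x(\cdot)$ stays in $\Delta_N$. Hence
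\[
\operatorname{div}G(g)=\sigma\tr(D^{-1}VDP)=\sigma\tr(PD^{-1}VD)=\sigma\sum_i\sqrt{\mu_i}\,(PD^{-1}V_i)_i .
\]
For $z\in K$, define $\varphi_i(z)=(PD^{-1}(z-x))_i$. Since $|D^{-1}(z-x)|\le t$,
\[
\sum_i\varphi_i(z)^2\le t^2,\qquad\sum_i\|\varphi_i\|_\infty^2\le t^2\tr P^2\le t^2\tr P .
\]
Apply \eqref{eq:stab} to the neighbors $\X$ and $\X^{l\to i}$, conditionally on $\X$, and then Jensen's inequality:
\[
(PD^{-1}V_i)_i=\sum_{l=1}^n\Big(\E\varphi_i(\hat x(\X^{l\to i}))-\E\varphi_i(\hat x(\X))\Big)\le3n\alpha\big(\E\varphi_i(\hat x(\X))^2\big)^{1/2}+2\|\varphi_i\|_\infty .
\]
As $\sum_i\mu_i=1$, the Cauchy--Schwarz inequality gives $\operatorname{div}G(g)\le\sigma t(3n\alpha+2\sqrt{\tr P})$.

Integrating over $g$ and using \eqref{eq:divlow}, we get $w/4\le\sigma t(3n\alpha+2\sqrt d)$. This is the claim, because $w/\sigma=d$. \qed

\section{A change of density, and proof of Lemma~\ref{lem:geom}}\label{app:geom}

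In this appendix, $0<p<2$, and $L\ne\{0\}$ is a compact, convex and symmetric subset of $\R^N$ such that
\begin{equation}\label{eq:L}
\ln\mathcal N(L,u)\le\Lambda u^{-p}\qquad\text{for all }u>0 .
\end{equation}
Random vectors $Z$ are bounded Borel functions of $g$. We set
\[
a_i(Z)=\E[g_iZ_i],\qquad\Gamma(Z)=\Big(\sum_i|a_i(Z)|^{2/3}\Big)^{3/2},\qquad S_q(Z)=\sum_i(\E|Z_i|^q)^{1/q}.
\]
We have $\Gamma(Z+Z')\le\sqrt2\,(\Gamma(Z)+\Gamma(Z'))$. By H\"older's inequality, with the convention $0/0=0$,
\begin{equation}\label{eq:holder}
\Gamma(Z)\le\sum_i\frac{|a_i(Z)|}{\sqrt{\nu_i}}\quad\text{for all }\nu\in\Delta_N,\quad\text{with equality if }\nu_i\propto|a_i(Z)|^{2/3}.
\end{equation}

\begin{lemma}[Chaining with $\ell_1$ nets]\label{lem:chain}
Let $0<s\le t$. If $Z$ takes values in $L$, with $S_1(Z)\le s$ and $S_2(Z)\le t$, then
\[
\Gamma(Z)\le C_p\,s^{1-p/2}\sqrt{\Lambda\ln(et/s)},
\]
where $C_p$ depends only on $p$.
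\end{lemma}

\begin{proof}
Let $\Omega(s)$ be the supremum of $\Gamma(Z)$ over the $L$-valued $Z$ with $S_2(Z)\le s$.

\emph{Smoothing.} Let $Z$ be as in the statement, and put $\gamma=(\ln(et/s))^{-1/2}$ and $q=1+\gamma^2$. The vector $Z'=U_\gamma Z$ takes values in $L$ by convexity. Since $U_\gamma$ is self-adjoint and $U_\gamma g_i=\gamma g_i$, we have $a_i(Z')=\gamma a_i(Z)$.

Let $\vartheta=2(1-1/q)\le2\gamma^2$. Fact~\ref{f:nelson}, interpolation between the first two moments, and H\"older's inequality for the sum over $i$ give
\[
S_2(Z')\le S_q(Z)\le S_1(Z)^{1-\vartheta}S_2(Z)^\vartheta\le s\,(t/s)^{2\gamma^2}\le e^2s .
\]
Consequently
\begin{equation}\label{eq:smooth}
\Gamma(Z)\le\sqrt{\ln(et/s)}\ \Omega(e^2s).
\end{equation}

\emph{Rounding.} Now let $s>0$ and $R\ge1$, and let $Z$ be any $L$-valued vector with $S_2(Z)\le s$. Split $L$ into $M$ Borel cells of $\ell_1$ diameter at most $2s/R$, with $\ln M\le\Lambda(R/s)^p$. Let $Y$ be the conditional expectation of $Z$ given its cell. Then $Y$ takes at most $M$ values, all in $L$, and
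\[
\|Z-Y\|_1\le2s/R,\qquad S_2(Y)\le s,\qquad S_2(Z-Y)\le s .
\]
The vector $(Z-Y)/2$ takes values in $L$. By \eqref{eq:smooth}, with $(s/R,s)$ in place of $(s,t)$,
\[
\Gamma(Z-Y)\le2\sqrt{\ln(eR)}\ \Omega(e^2s/R).
\]

Next we show that $\Gamma(Y)\le s\sqrt{6\ln M}$. If $Y$ is constant, then $\Gamma(Y)=0$. Otherwise $M\ge2$. Put $\nu_i=(\E Y_i^2)^{1/2}/S_2(Y)$ and $W_i=\operatorname{sign}(a_i(Y))\,Y_i/\sqrt{\nu_i}$, so that $\E|W|^2\le S_2(Y)^2\le s^2$. For each non-zero value $v$ of $W$, the variable $\xi_v=\langle g,v/|v|\rangle$ is standard Gaussian, and there are at most $M$ such values. As $\E e^{\xi_v^2/4}=\sqrt2$, we have $\E\max_v\xi_v^2\le4\ln(\sqrt2M)\le6\ln M$. By \eqref{eq:holder},
\[
\Gamma(Y)\le\E\langle g,W\rangle\le\E\big[|W|\max_v|\xi_v|\big]\le s\sqrt{6\ln M}.
\]

\emph{Recursion.} Combining the bounds on $Y$ and $Z-Y$ gives, for all $s>0$,
\[
\Omega(s)\le\sqrt{12\Lambda}\,R^{p/2}s^{1-p/2}+\sqrt{8\ln(eR)}\ \Omega(e^2s/R).
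\]
Let $\Omega^*=\sup_{s>0}\Omega(s)/s^{1-p/2}$. It is finite, because $\Gamma(Z)\le\sqrt N S_2(Z)$ and $L$ is bounded. Moreover
\[
\Omega^*\le\sqrt{12\Lambda}\,R^{p/2}+\sqrt{8\ln(eR)}\,(e^2/R)^{1-p/2}\,\Omega^* .
\]
Since $p<2$, we can choose $R$, depending only on $p$, so that the factor in front of $\Omega^*$ is at most $1/2$. Then $\Omega^*\le2\sqrt{12\Lambda}\,R^{p/2}$, and \eqref{eq:smooth} concludes.
\end{proof}

\begin{lemma}[Change of density]\label{lem:density}
Let $0<s_j\le t_j$ for $j\ge1$. There is a weight $\mu$ such that, for all $j\ge1$,
\[
w_\mu(L\cap s_jB_1\cap t_jB_\mu)\le C_p\,2^{(j+1)/2}\,s_j^{1-p/2}\sqrt{\Lambda\ln(et_j/s_j)} .
\]
\end{lemma}

\begin{proof}
Let $\mathcal W=\{\mu\in\Delta_N:\min_i\mu_i\ge1/(2N)\}$. For $\mu\in\mathcal W$, let $L_j(\mu)=L\cap s_jB_1\cap t_jB_\mu$, and let $Z^{j,\mu}$ maximize $\sum_ig_iz_i/\sqrt{\mu_i}$ on $L_j(\mu)$. A support function is differentiable almost everywhere, so the maximizer is almost surely unique and can be taken Borel. We have
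\begin{equation}\label{eq:wa}
w_\mu(L_j(\mu))=\sum_i\frac{a_i(Z^{j,\mu})}{\sqrt{\mu_i}} .
\end{equation}
This width is positive, because $L_j(\mu)$ contains a non-trivial segment. We can thus define $\nu^j(\mu)\in\Delta_N$ by $\nu^j_i(\mu)\propto|a_i(Z^{j,\mu})|^{2/3}$.

Each map $\nu^j$ is continuous. Indeed, if $\mu^{(l)}\to\mu$, there are numbers $\kappa_l\to1$ with $\kappa_l^{-1}L_j(\mu)\subset L_j(\mu^{(l)})\subset\kappa_lL_j(\mu)$. Every limit point of $Z^{j,\mu^{(l)}}$ is then a maximizer for $\mu$. So $Z^{j,\mu^{(l)}}\to Z^{j,\mu}$ almost surely, and dominated convergence applies to the $a_i$.

It follows that
\[
\mu\longmapsto\frac1{2N}(1,\dots,1)+\sum_{j\ge1}2^{-j-1}\nu^j(\mu)
\]
is a continuous map from $\mathcal W$ to itself. By Brouwer's theorem, it has a fixed point $\mu$. Then $\mu\ge2^{-j-1}\nu^j(\mu)$ entrywise, so \eqref{eq:wa} and the equality case of \eqref{eq:holder} give
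\[
w_\mu(L_j(\mu))\le2^{(j+1)/2}\,\Gamma(Z^{j,\mu}).
\]
Finally, $S_1(Z^{j,\mu})\le s_j$, and $S_2(Z^{j,\mu})\le(\E|Z^{j,\mu}|_\mu^2)^{1/2}\le t_j$ by the Cauchy--Schwarz inequality. Lemma~\ref{lem:chain} concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
By homogeneity, take $r=1$. The set $L=K-K$ lies in $2B_1$. It satisfies \eqref{eq:L} with $\Lambda=8A'k$, because $\mathcal N(L,u)\le\mathcal N(K,u/2)^2$.

Let $J\ge1$ be an integer and $\eta\in(0,1]$, both fixed below. Apply Lemma~\ref{lem:density} with $(s_1,t_1)=(\eta,2^J)$, and $(s_j,t_j)=(2,2^j)$ for $j\ge2$. We obtain a weight $\mu$ such that
\begin{align}
w_\mu(L\cap\eta B_1\cap2^JB_\mu)&\le C_1\,\eta^{1-p/2}\sqrt{k\ln(e2^J/\eta)},\label{eq:short}\\
w_\mu(L\cap2^jB_\mu)&\le C_1\sqrt{j2^jk}\qquad(j\ge2).\label{eq:long}
\end{align}
The constant $C_1$ depends on $p$ and $A'$, but not on $J$ or $\eta$.

\emph{Finding a piece of small diameter.} In this step, distances refer to $|\cdot|_\mu$. Let $S\subset K$ have diameter at most $2^j$, with $j\ge2$. A translate of $S$ lies in $L\cap2^jB_\mu$. By \eqref{eq:long} and Fact~\ref{f:sud}, a $2^{j-2}$-separated subset of $S$ has at most $\exp(C_2j2^{-j}k)$ points, where $C_2=16C_1^2/c_S^2$. So $S$ splits into at most that many sets of diameter at most $2^{j-1}$.

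Fix $J$ with $C_2\sum_{j>J}j2^{-j}\le1/2$. Starting from a large $j$ and iterating, we split $K$ into at most $e^{k/2}$ sets of diameter at most $C_0:=2^J$. One of them contains at least $e^{k/2}$ of the separated points of the statement. Let $K'$ be the convex hull of these points. Its diameter is at most $C_0$.

\emph{Comparing the widths.} Since $|\cdot|_\mu\ge\|\cdot\|_1$, Fact~\ref{f:sud} gives $w_\mu(K')\ge c_0\sqrt k$ with $c_0=c_S/4$. Also, $(K'-K')\cap\eta B_1\subset L\cap\eta B_1\cap2^JB_\mu$. As $p<2$, we can fix $\eta$, depending only on $p$ and $A'$, so that the right-hand side of \eqref{eq:short} is at most $c_0\sqrt k/4$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

Let $k=h(r)$. Since $k>0$, we have $k\ge\ln2$ and $r<4$. Put $A'=A/(1-2^{-p})$, and let $C_0,c_0,\eta$ be given by Lemma~\ref{lem:geom}.

\paragraph{Packing construction.}
Some set $\Pi\cap B(\pi_0,r)$ contains $M=e^k$ densities at mutual distances greater than $r/2$. For $u<r$, let $j$ be the least integer with $2^{-j}r\le u$. Lemma~\ref{lem:h}(b) and \eqref{eq:growth} give
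\[
\ln\mathcal N(\Pi\cap B(\pi_0,r),u)\le Ak\sum_{i=0}^{j-1}2^{ip}\le A'k(r/u)^p .
\]
For $u\ge r$, one ball suffices.

Let $r'=\kappa\min\{r,k/(n\alpha)\}$, where $\kappa\in(0,1]$ is fixed below. Contract the $M$ densities towards $\pi_0$ with ratio $r'/r$. Call the results $f_1,\dots,f_M$, and let $K_0\subset\Pi$ be their convex hull. The $f_l$ are more than $r'/2$ apart, $K_0$ has diameter at most $2r'$, and $\ln\mathcal N(K_0,u)\le A'k(r'/u)^p$ for all $u>0$.

\paragraph{Reduction to a finite sample space.}
Let $0<\tau\le r'/8$ and $\bar f=\frac1M\sum_lf_l$. On $\{\bar f>0\}$, the ratios $f_l/\bar f$ take values in $[0,M]$. Up to a null set, split $\{\bar f>0\}$ into finitely many cells $E_1,\dots,E_N$ of positive measure, on which each ratio varies by at most $\tau$. Let $\bar f_i$ be the probability density proportional to $\bar f\,\mathbf 1_{E_i}$, and define
\[
Qf=\Big(\int_{E_i}f\,d\lambda\Big)_{i\le N},\qquad Ix=\sum_ix_i\bar f_i .
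\]
The map $Q:L^1\to\ell_1^N$ is a contraction, and $I$ is an isometry. We have $|IQf_l-f_l|\le\tau\bar f$ almost everywhere, so $\|IQf-f\|_1\le\tau$ on $K_0$.

The polytope $K=QK_0\subset\Delta_N$ therefore satisfies the assumptions of Lemma~\ref{lem:geom}, with $r'$ in place of $r$. Let $\mu$ and $K'$ be given by that lemma.

\paragraph{Transfer of the estimator.}
Let $\hat\pi$ satisfy $\mathcal C$ and have maximal risk $\Risk$ on $\Pi$. Replacing $\hat\pi$ by $f_1$ when $\|\hat\pi\|_1>3$ does not increase the loss, and makes it at most $4$.

Define an estimator $\hat x$ on $\{1,\dots,N\}^n$ as follows. Given $(i_1,\dots,i_n)$, draw independently $X_l\sim\bar f_{i_l}$. Return an $\ell_1$-nearest point of $K'$ to $Q\hat\pi(\X)$, chosen measurably. Neighboring inputs can be coupled so as to give neighboring datasets $\X$. By Lemma~\ref{lem:stab} and Jensen's inequality, $\hat x$ satisfies \eqref{eq:stab}.

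Let $x=Qf\in K'$, with $f\in K_0$. Under $x^{\otimes n}$, the dataset $\X$ has density $(IQf)^{\otimes n}$, which is within $n\tau/2$ of $f^{\otimes n}$ in total variation. Taking a nearest point at most doubles the error. Hence
\[
\E\|\hat x-x\|_1\le2(\Risk+2n\tau).
\]

\paragraph{Conclusion.}
Suppose that $2(\Risk+2n\tau)\le\eta r'$. Then Lemma~\ref{lem:trace} applies to $K'$, with $s=\eta r'$, $t=C_0r'$ and $d\ge c_1k$, where $c_1=(c_0/C_0)^2$. It gives
\[
C_0r'\ge\min\Big\{\frac d{24n\alpha},\frac{\sqrt d}{16}\Big\}\ge\min\Big\{\frac{c_1k}{24n\alpha},\frac{\sqrt{c_1\ln2}}{16}\Big\}.
\]
But $r'\le\kappa\min\{k/(n\alpha),4\}$. This is a contradiction if $\kappa$ is small enough, depending only on $p$ and $A$. So $2(\Risk+2n\tau)>\eta r'$, and letting $\tau\to0$ gives $\Risk\ge\frac{\eta\kappa}2\min\{r,k/(n\alpha)\}$. \qed

\section{Proof of Corollary~\ref{cor:poly}}\label{app:cor}

By Lemma~\ref{lem:h}(d), $h(r)\asymp r^{-p}\ln^b(1/r)$. So \eqref{eq:growth} holds at all small $r$, with any fixed exponent in $(p,2)$. The radii $s_n$ and $r_{n\alpha}$ have the orders of the two terms of the statement. By Theorem~\ref{th:minimax}, it remains to show that every estimator has maximal risk at least of order $s_n$.

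Let $H_1$ and $H_2$ be the entropies in $L^1$ and $L^2$. For a large constant $C$, we have $H_2(Cr)\le H_1(r)/2$ at all small $r$. Some $L^2$ ball of radius $Cr$ then contains at least $e^{H_1(r)/2}$ elements of $\Pi$ that are $r$-separated in $L^1$. Replace each of them, say $f$, by $(1+f)/2\in\Pi$. The new densities are $r/2$-separated and bounded below by $1/2$. Their pairwise KL divergences are at most their $\chi^2$ divergences, hence at most $2C^2r^2$. Fact~\ref{f:fano}, with $\kappa=2C^2nr^2$ and $r$ a small multiple of $s_n$, concludes. \qed

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

Constants depend only on $p$. Fix $\zeta$ with $0<2\zeta<\min\{2/p,\ 1-2/p,\ |1/2-2/p|\}$.

\paragraph{Blocks.}
For $l\ge0$, let $I_l=\{j:2^l\le\ln(ej)<2^{l+1}\}$ and $b_l=2^{-l/p}$. Then $\ln(2|I_l|)\le2^{l+1}$. For a density of $\Theta_p$, the restriction $\theta^l$ of $\theta$ to $I_l$ satisfies $\|\theta^l\|_1\le b_l$.

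Given $u\in(0,1)$, let $l_0$ be the least integer with $b_{l_0}\le u$, so that $2^{l_0}\le2u^{-p}$. The blocks $l\ge l_0$ have total $\ell_1$ norm at most $u$. For $l<l_0$, put
\[
v_l=2^{-\zeta\min\{l,\,l_0-l\}},\qquad q_l=\Big\lceil\frac{b_l^2}{u^2v_l^2}\Big\rceil\le\frac{2b_l^2}{u^2v_l^2}.
\]
We have both $v_l^{-1}\le2^{\zeta l}$ and $v_l^{-1}\le2^{\zeta(l_0-l)}$. Summing geometric series over $l<l_0$ gives
\begin{equation}\label{eq:series}
\begin{gathered}
\sum v_l^2\le C,\qquad\sum b_l^2v_l^{-2}\le C,\qquad\sum2^lq_l\le Cu^{-p},\\
\sum2^{l/2}b_l\le Cu^{1-p/2},\qquad\sum2^{l/2}b_l^2v_l^{-2}\le C(1+u^{2-p/2}).
\end{gathered}
\end{equation}

\paragraph{Entropy and the pure upper-bound.}
By Fact~\ref{f:km}, block $l$ is covered by $\exp(C2^lq_l)$ Euclidean balls of radius $uv_l$. By \eqref{eq:series}, $\ln\mathcal N(\Theta_p,Cu)\le Cu^{-p}$.

Conversely, $\Theta_p$ contains the densities $1+u\phi_j$ with $\ln(ej)\le(2u)^{-p}$. Their mutual distances equal $u$, and for small $u$ their number $M$ satisfies $\ln M\ge(2u)^{-p}/2$. Lemma~\ref{lem:h}(d) gives $h(r)\asymp r^{-p}$, and Theorem~\ref{th:upper} gives the upper-bound under $\alpha$-DP.

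\paragraph{Lower-bounds.}
We first use the coupling argument of \citet{acharya2021} and \citet{lalanne2023stat}. Samples from two of the densities $1+u\phi_j$ can be coupled so that the number of differing entries is binomial with parameters $n$ and $u/2$. By Fact~\ref{f:cdp} and joint convexity, the KL divergence between the outputs is at most $mu$ under $\alpha$-DP, and at most $(mu)^2+mu$ under $\alpha^2$-zCDP. Apply Fact~\ref{f:fano} with $u=cm^{-1/(p+1)}$ in the first case, and $u=cm^{-2/(p+2)}$ in the second.

Next, let $k=\lceil m^{2/3}\rceil$ and $r=(8k)^{-1/2}(\ln(ek))^{-1/p}$. By Fact~\ref{f:km}, $\Theta_p$ contains the $L^1$ ball of radius $r$ around $1$ in $1+\operatorname{span}(\phi_1,\dots,\phi_k)$. By Lemma~\ref{lem:h}(c), this ball satisfies \eqref{eq:growth} with $A=3$ and exponent $1$. Theorem~\ref{th:lower} gives the lower-bound $c\min\{r,k/m\}\ge c'm^{-1/3}(\ln m)^{-1/p}$ for all three conditions.

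\paragraph{The thresholding estimator.}
Let $\hat\theta_j=\frac1n\sum_i\phi_j(X_i)$. In block $l<l_0$, let $\tau_l$ be the $(q_l+1)$-th largest of the $|\hat\theta_j|$, or $0$ if $|I_l|\le q_l$. Put
\[
y_j=\operatorname{sign}(\hat\theta_j)(|\hat\theta_j|-\tau_l)_+,\qquad j\in I_l .
\]
For every dataset, $y^l$ has at most $q_l$ non-zero entries. One record moves each $\hat\theta_j$, and hence $\tau_l$, by at most $2/n$. So it changes at most $2q_l$ entries of $y^l$, each by at most $4/n$.

Given $\bar\alpha>0$, release $Y^l=y^l+\sigma_l\xi^l$, where the $\xi_j$ are independent standard Gaussian variables and
\[
\sigma_l=\frac{4\sqrt{q_l}}{n\bar\alpha v_l}\Big(\sum_{l'<l_0}v_{l'}^2\Big)^{1/2}.
\]
By Fact~\ref{f:cdp}, the whole release is $\bar\alpha^2$-zCDP. Let $\tilde\theta^l$ be a nearest point to $Y^l$, for $\|\cdot\|_\infty$, in the $\ell_1$ ball of radius $b_l$. The estimator is $\hat\pi=1+\sum_{l<l_0}\sum_{j\in I_l}\tilde\theta_j\phi_j$.

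We have $|\tilde\theta^l-\theta^l|^2\le\|\tilde\theta^l-\theta^l\|_1\|\tilde\theta^l-\theta^l\|_\infty\le4b_l\|Y^l-\theta^l\|_\infty$. Since $\tau_l\le b_l/q_l+\|\hat\theta^l-\theta^l\|_\infty$,
\[
\|Y^l-\theta^l\|_\infty\le b_l/q_l+2\|\hat\theta^l-\theta^l\|_\infty+\sigma_l\|\xi^l\|_\infty .
\]
The sub-Gaussian maximal inequality gives $\E\|\hat\theta^l-\theta^l\|_\infty\le2^{1+l/2}/\sqrt n$ and $\E\|\xi^l\|_\infty\le2^{1+l/2}$. With \eqref{eq:series},
\begin{equation}\label{eq:risk}
\big(\E\|\hat\pi-\pi\|_1\big)^2\le C\Big(u^2+\frac{u^{1-p/2}}{\sqrt n}+\frac1{n\bar\alpha u}\sum_{l<l_0}\frac{b_l^2}{v_l^2}\,\E\|\xi^l\|_\infty\Big).
\end{equation}
Whenever the value of $u$ chosen below is at least $1$, the constant estimator $1$ already gives the claim.

\paragraph{The zCDP upper-bound.}
Take $\bar\alpha=\alpha$ and $u=n^{-1/(p+2)}+m^{-2/(p+2)}+m^{-1/3}$. By \eqref{eq:series}, the last term of \eqref{eq:risk} is at most $C(1+u^{2-p/2})/(mu)$. Every term is then at most $Cu^2$.

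\paragraph{The approximate DP upper-bound.}
Take $u=n^{-1/(p+2)}+(\ln(1/\delta)/m)^{1/3}$. As $u<1$, we have $n\ge2$ and $\delta\le1/2$. Take $\bar\alpha=\alpha/(3\sqrt{\ln(2/\delta)})$, so that the Gaussian release is $(\alpha,\delta/2)$-DP by Fact~\ref{f:cdp}. Now clip every $\xi_j$ to $[-t,t]$, where $t=C'\sqrt{\ln(1/\delta)}$.

Fix two neighbors. Their vectors $y$ differ on a set $E$ of at most $2\sum q_l\le Cu^{-2}\le Cn$ indices. The released entries outside $E$ have the same law for both datasets, and are independent of the entries in $E$. On $E$, clipping changes the law by at most $2|E|e^{-t^2/2}$ in total variation. Since $\delta\le1/n$, this is at most $\delta/8$ for $C'$ large enough. As $\delta/2+(1+e)\delta/8\le\delta$, the clipped release is $(\alpha,\delta)$-DP.

Inequality \eqref{eq:risk} still holds, now with $\|\xi^l\|_\infty\le t$. Its last term is at most $C\ln(1/\delta)/(mu)\le Cu^2$. \qed

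\paragraph{A non-convex class.}
Consider $\{1+\phi_j/(2\ln(ej)):j\ge1\}$. For small $u$, there are at least $e^{c/u}$ indices with $1/u\le\ln(ej)\le2/u$, and the corresponding densities have mutual distances in $[u/4,u/2]$. The coupling argument above shows that the risk under $\alpha$-DP is at least $cm^{-1/2}$ for large $m$.

Under zCDP, use the single block $\{j:\ln(ej)\le1/u\}$, with $q=1$ and $\sigma=4/m$. Return a nearest vector to $Y$, for $\|\cdot\|_\infty$, among those with at most one non-zero entry. Since $\theta$ has only one non-zero entry, the threshold is at most $\|\hat\theta-\theta\|_\infty$. The risk is thus at most $C(u+u^{-1/2}(n^{-1/2}+m^{-1}))$. With $u=n^{-1/3}+m^{-2/3}$, zCDP attains the exponent $2/3$, which pure DP does not.

\end{document}
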